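# Selecting the Variables That Determine the Number of Major Sources in Receptor Models with Uncorrelated Errors

Claude

*Autonomous unpublished manuscript*

**Abstract and Key Words**

The number of sources found by a receptor model depends on which variables are used. We give a selection rule for the covariance model with $q$ sources, loadings of any sign, and uncorrelated errors of unknown variances. Given a small tolerance $\delta$, the rule keeps at most $2q^2+6q+2$ of the $p$ variables. Any $q$-source model that fits these with relative error $\delta$ extends to all $p$ variables, with relative error at most $K_q s\delta$ on every set of $s$ variables. The constant $K_q$ is polynomial in $q$ and does not depend on $p$, the source strengths, or the error variances. The orders $q^2$ and $s$ cannot be lowered.

For independent, identically distributed observations with a known kurtosis bound, the rule gives a finite-sample lower confidence bound for the number of major sources. For normal data, this bound detects any additional source that some test on $s$ variables can detect. With the level and the largest number of sources examined held fixed, the cost is a factor of order $s^2\log p$ in sample size.

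KEY WORDS: Factor Analysis; Maximal Volume; Number of Factors; Relative Error; Variable Selection.

## 1. INTRODUCTION

An analyst who estimates the number of pollution sources must first decide which chemical species to use. One subset of species may show two sources and another six. Park, Henry, and Spiegelman (1999), after developing the NUMFACT estimators, left open how the variables should be chosen. They also left open whether an estimator of the number of sources can be shown to be optimal.

A subset is adequate if a model that explains it also explains the species that were left out. Whether small adequate subsets exist has been studied for covariance matrices known without error, following Drton, Sturmfels, and Sullivant (2007). Drton and Xiao (2010) proved, for $q\le2$, that a covariance matrix has a $q$-factor model whenever all its principal submatrices of order $2q+2$ do. They suggested testing large models through small margins. Draisma (2010) proved for every $q$ that submatrices of some unspecified order decide the polynomial equalities of the model. His result does not cover its inequalities.

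With data, a subset fits only approximately, and exact statements give no control over how the discrepancy spreads to the other species. The discrepancy must also be measured against the noise and not against the total variance. In the Atlanta data of Park et al. (1999), the first eigenvalue carries 94% of the trace, yet three sources are present.

We prove a selection theorem that meets both requirements, assuming that the errors are uncorrelated and leaving the signs of the loadings free. For a small tolerance, it selects $O(q^2)$ variables such that every fit to them within that tolerance extends to a fit of all the variables. The loss of relative accuracy is bounded independently of the dimension and of the conditioning of the covariance matrix. No identifiability condition is needed, and a source may affect only two species. To our knowledge no such bound was available even for one source. A confidence bound for the number of major sources follows, together with an optimality property for normal data.

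The argument is geometric. Each variable has a loading vector in $q$ dimensions. We first regress on $q$ anchor variables, chosen to absorb the sources that are far above the noise. We then find $q+2$ disjoint groups of variables, each of which predicts the remaining covariances with bounded coefficients. Whatever loading vectors a fit assigns, a basis among them meets at most $q$ of the groups. Two untouched groups then give two predictions of the loading vector of each omitted variable, and these predictions are forced to agree.

## 2. NOTATION AND DEFINITIONS

In the receptor model $X=AP+\textit{Error}$, suppose that the errors are uncorrelated with each other and with the source contributions. With at most $q$ sources, the covariance matrix of a row of $X$ belongs to

$$\mathcal F_q=\{VV^t+\Psi:\ V\text{ has }q\text{ columns},\ \Psi=\operatorname{diag}(\psi_i),\ \psi_i>0\}.$$

We use this symbol for matrices of any order. The variables are indexed by $[p]=\{1,\dots,p\}$, where $p\ge2$, and $\Omega_I$ is the principal submatrix of $\Omega$ on $I$.

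Relative error is measured by

$$\rho(\Omega,\Omega')=\max_{x\ne0}\left|\log\frac{x^t\Omega x}{x^t\Omega'x}\right|,\qquad D(\Omega,\Omega')=\big\|\Omega'^{-1/2}(\Omega-\Omega')\Omega'^{-1/2}\big\|_{HS}.$$

The first is the metric of Thompson (1963), taken to be infinite unless both matrices are positive definite. In the second, $\|\cdot\|_{HS}$ is the root sum of squared entries. Both are unchanged by changes of units, and neither increases when variables are dropped. A *$\delta$-fit* of $\Omega$ with $q$ sources is a matrix in $\mathcal F_q$ within $\rho$-distance $\delta$ of $\Omega$.

*Remark* 1. Let $\Sigma=a\mathbf 1\mathbf 1^t+ww^t+\mathrm{Id}$, where $w=(1,1,-1,-1)^t$ and $a\ge1$. As $a\to\infty$ all correlations tend to one, so the second source disappears entrywise. It does not disappear in relative error. A one-source $\delta$-fit has $\psi_1+\psi_2\le2e^\delta$ and $\psi_3+\psi_4\le2e^\delta$. Its loading vector is orthogonal to some nonzero $x$ in the span of $\mathbf 1$ and $w$, and this $x$ gives $e^{2\delta}\ge5$ for every $a$.

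For $j,l\notin B$, the regression coefficients and partial covariances are

$$\beta_j(\Omega)=\Omega_B^{-1}\Omega_{Bj},\qquad \Omega_{jl\cdot B}=\Omega_{jl}-\Omega_{jB}\Omega_B^{-1}\Omega_{Bl}.$$

Empty sums are 0 and empty determinants are 1. Put

$$r=q+1,\qquad h_q=2q^2+6q+2,\qquad K_q=40000\,(q+1)^{10}.$$

**The selection rule.** The input is an integer $q\ge0$, a tolerance $\delta>0$, and a symmetric $p\times p$ matrix $C$ whose principal submatrices of order at most $h_q$ are positive definite. If $p\le h_q$, return $F=[p]$. Otherwise each variable $i$ carries a set $S_i$, initially empty, and the number $d_i=C_{ii\cdot S_i}$.

*Step 1 (anchors).* Let $\pi(B)=\det C_B/\prod_{i\in B}d_i$. Start from any set $B$ of $q$ variables, and exchange one element at a time as long as some exchange more than doubles $\pi(B)$. If then $C_{jj\cdot B}>4rd_j$ for some $j\notin B$, return

$$F=\bigcup_{i\in B\cup\{j\}}(S_i\cup\{i\}).$$

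*Step 2 (groups).* Let $O=[p]\setminus B$, and choose units so that $C_{jj\cdot B}=1$ for $j\in O$. Write $C_B=LL^t$. Define an array $G=(g_{jl})$, with rows in $O$ and columns in $[p]$, by

$$g_{jl}=C_{jl\cdot B}\quad(l\in O),\qquad (g_{jb})_{b\in B}=L^t\beta_j(C).$$

Let $t=6r^2\delta$. For $k=1,\dots,q+2$ in turn, call a pair $(I,J)$ admissible if

$$I\subset O\setminus(I_1\cup\dots\cup I_{k-1}),\qquad J\subset[p]\setminus I,\qquad |I|=|J|\le q+1.$$

Its score is $|\det G_{IJ}|/t^{|I|}$. A move adds a row and a column, removes a row and a column, or exchanges one row, always keeping the pair admissible. Start from the empty pair and move as long as some move more than doubles the score. Call the final pair $(I_k,J_k)$. If $|I_k|=q+1$, return $F=B\cup I_k\cup J_k$.

*Step 3 (least noisy variables).* Let $F_0=B\cup\bigcup_k(I_k\cup J_k)$. For $j\notin F_0$ put

$$(a^k_{ji})_{i\in I_k}=G_{jJ_k}G_{I_kJ_k}^{-1},\qquad \tau_j^k=\sum_{i\in I_k}a^k_{ji}g_{ij},\qquad \tau_j=\tau_j^1.$$

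Let $T$ consist of $q+1$ variables outside $F_0$ with the largest $\tau_j$, and let $F=F_0\cup T$.

*Step 4 (check).* Look for $j\in F\setminus B$ and $U\subset F\setminus(B\cup\{j\})$ with $|U|\le q$ and

$$C_{jj\cdot B\cup U}<C_{jj\cdot B}/(8r).$$

If such a pair exists, set $S_j=B\cup U$ and go back to Step 1. Otherwise return $F$.

No factor model is fitted during the selection.

## 3. HYPOTHESES AND FINITE-SAMPLE RESULTS

Let $\Sigma$ be the population covariance matrix. We consider the nested hypotheses

$$H_{0q}:\ \Sigma\in\mathcal F_q,\qquad q=0,1,\dots.$$

The equal-eigenvalue hypothesis of Park et al. (1999) is the special case in which the error variances are proportional to the total variances.

Our main result is deterministic. All proofs are in the Appendix.

**Result 1:** Let $C$ be symmetric, with positive definite principal submatrices of all orders up to $h_q$, and let $\delta>0$.

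a. The rule returns a set $F$ of at most $h_q$ variables. For fixed $q$ it uses $O\{p^3\log^2(2+1/\lambda+1/\delta)\}$ arithmetic operations and square roots. Here $\lambda$ is the smallest eigenvalue of those submatrices after scaling to unit diagonal.

b. Suppose $\delta\le1/K_q$. Then every $\delta$-fit of $C_F$ with $q$ sources is the submatrix on $F$ of a $p\times p$ matrix $\hat\Sigma\in\mathcal F_q$ such that

$$D(C_I,\hat\Sigma_I)\le K_q\,|I|\,\delta\qquad\text{for every }I\subset[p].\tag{1}$$

c. The same $\hat\Sigma$ satisfies (1) with $C$ replaced by any symmetric $\Omega$ for which $\rho(\Omega_I,C_I)\le\delta$ whenever $|I|\le h_q$.

Thus either the selected variables by themselves require more than $q$ sources at tolerance $\delta$, or a single $q$-source model accounts for all the variables in the sense of (1). In the second case, every linear combination of $s$ variables satisfies

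$$|x^t(C-\hat\Sigma)x|\le K_q s\delta\; x^t\hat\Sigma x,$$

however small its variance is.

*Remark* 2. The existence of a $\delta$-fit of $C_F$ is a question about polynomial inequalities in at most $(q+1)h_q$ unknowns. Given $e^\delta$, it can be decided in a number of operations depending only on $q$ (Tarski 1951). The extension to the other variables is explicit and is given in Lemmas 5 and 6.

*Remark* 3. Some species may carry sources that the others do not. Suppose that after $k$ unknown variables are removed, every set of at most $h_q$ variables has a $\delta$-fit. A selected set with no $\delta$-fit must contain one of these $k$. Discard each such set and rerun the rule. At most $kh_q$ variables are lost in all, and Result 1 applies to the rest.

*Remark* 4. Letting $\delta\to0$ shows that a positive definite $\Sigma$ is in $\mathcal F_q$ if all its principal submatrices of order at most $h_q$ are. To see this, take $C=\Sigma$, pass to a sequence along which $B$ and $F$ are constant, and fix an exact fit on $F$. The extensions converge to $\Sigma$, and by Lemma 6 their error variances stay away from zero.

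We now turn to data. Fix $\alpha\in(0,1)$ and the largest number $Q$ of sources to be examined, and write $h=h_Q$. The $n$ rows $X_1,\dots,X_n$ are independent and identically distributed, with mean $\mu$ and positive definite covariance $\Sigma$. We assume one of the following.

A1. The rows are normal.

A2. For a known $\kappa$ and all $x$, $E\{x^t(X_1-\mu)\}^4\le\kappa(x^t\Sigma x)^2$.

Assumption A2 allows skewed data. It holds with some $\kappa$ independent of $p$ and of the loadings when the contributions and errors are mutually independent lognormal variables with bounded shape parameters.

Under A1, let $C$ be the sample covariance matrix and put

$$\xi=\Big\{\sqrt h+\sqrt{2\log(2p^h/\alpha)}\Big\}\Big/\sqrt{n-1}.$$

Under A2, put

$$b=\lceil8\log(p^h/\alpha)\rceil,\qquad m=\lfloor n/(2b)\rfloor,\qquad \xi=h\sqrt{8\kappa/m}.$$

Form $b$ disjoint blocks of $m$ differences $Y_i=(X_{2i}-X_{2i-1})/\sqrt2$, and let $W^{(k)}$ be the average of $Y_iY_i^t$ in block $k$. Choose, by a fixed measurable rule, a positive definite $C$ with the following property: for every set $I$ of $\min(h,p)$ variables, $\rho(C_I,W_I^{(k)})\le2\xi$ for more than half of the blocks. If there is no such matrix, take the identity.

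In both cases assume that $n$ is large enough that $\xi\le1/2$, and put $\eta=4\xi$. For fixed $Q$, $\kappa$ and $\alpha$, the order of $\eta$ is $\sqrt{(\log p)/n}$.

For $\theta\ge0$, define the *number of major sources* $q_\theta$ as the least $q$ for which some $p\times p$ matrix $\Sigma'\in\mathcal F_q$ has $\rho(\Sigma_I,\Sigma'_I)\le\theta$ for all $|I|\le h$. Then $q_0$ is the least $q$ for which $H_{0q}$ holds.

Run the rule with $\delta=\theta+\eta$ for $q=0,1,\dots,Q$. Let $\hat q$ be the first $q$ for which $C_F$ has a $\delta$-fit with $q$ sources. If there is none, let $\hat q=Q+1$.

**Result 2:** Under A1 or A2, with $\xi\le1/2$, the following hold together with probability at least $1-\alpha$.

a. $\hat q\le q_\theta$. Moreover, if $\hat q\ge1$ and $F$ is the set selected for $q=\hat q-1$, then $\Sigma_F$ has no $\theta$-fit with fewer than $\hat q$ sources.

b. If $\hat q\le Q$ and $\theta+\eta\le1/K_Q$, the extended model $\hat\Sigma\in\mathcal F_{\hat q}$ satisfies

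$$D(\Sigma_I,\hat\Sigma_I)\le K_Q|I|(\theta+\eta)\qquad\text{for every }I\subset[p].$$

c. Assume A1, $\theta=0$ and $q\le Q$. Suppose that some test based on $n_0$ observations of $s$ variables rejects with probability at most $1/3$ for every normal population satisfying $H_{0q}$, and at least $2/3$ for the actual population. Then $\hat q>q$, provided that

$$n\ge1+448\,K_Q^2\,s^2\,n_0\log(2p^h/\alpha).$$

The competing test in part c, and the variables it uses, may be chosen with knowledge of $\Sigma$. The comparison therefore holds at each population separately.

*Remark* 5. A positive $\theta$ keeps minor sources out of the count. Let $\Sigma=VV^t+\Gamma+\Psi$, where $V$ has $q$ columns and $\Gamma$ is positive semidefinite of any rank with $\Gamma_{jj}\le\theta\psi_j/h$. Taking the trace of $\Psi_I^{-1}\Gamma_I$ gives $\Gamma_I\preceq\theta\Psi_I$ for $|I|\le h$. Hence $q_\theta\le q$.

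## 4. EVALUATION

We evaluate the results by asking which of their features are unavoidable.

**Result 3:**

a. *Number of variables.* For $q\ge1$ and $p=\lfloor(q+3)^2/4\rfloor$, there is a positive definite $\Sigma$ outside the closure of $\mathcal F_q$ whose proper principal submatrices all lie in $\mathcal F_q$.

b. *The factor $|I|$.* Let $p=(q+1)m$ with $2\le m\le h_q/\delta$. There is a positive definite $\Sigma$ for which every set of at most $h_q$ variables has a $\delta$-fit, while

$$D(\Sigma,\Sigma')\ge\frac{p\,\delta}{9(q+1)h_q}\qquad\text{for all }\Sigma'\in\mathcal F_q.$$

c. *The factor $\log p$.* Let $M=\lfloor p/2\rfloor-q\ge2$ and $0<\omega\le1/2$. There are $M$ normal populations, each admitting a test as in Result 2c with $s=2q+2$ and $n_0=O\{(q+1)/\omega^2\}$. If $n\le(\log M)/(4\omega^2)$, every level $\alpha$ test of $H_{0q}$ has power at most $\alpha+M^{-1/4}$ at one of them.

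By part a, Result 1b fails for every finite constant if fewer than $\lfloor(q+3)^2/4\rfloor$ variables are allowed. In particular, the size $2q+2$ conjectured by Drton and Xiao (2010) is too small for $q\ge3$.

## 5. COMPARISONS WITH OTHER METHODS

### 5.1 Estimators and algorithms

NUMFACT and the ladle estimator of Luo and Li (2016) use the stability of resampled eigenvectors. Likelihood ratio tests allow unequal error variances, but have nonstandard limits at singular points of the model (Drton 2009). Nguyen and Hirose (2026) study consistency of the Bayesian information criterion, and Farnè (2026) studies margins and detection limits for the number of factors. Result 1 addresses the prior question of which variables are needed.

Part a of Result 2 is a union bound and would hold for any rule that selects at most $h$ variables. Parts b and c depend on Result 1. They show that accepting one small margin justifies a model for all the variables, which is what the proposal of Drton and Xiao (2010) requires.

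Tunçel, Vavasis, and Xu (2023) compute exact decompositions in polynomial time for fixed $q$, with an exponent that grows with $q$. They prove NP-hardness when $q$ is unrestricted. Musco, Musco, and Woodruff (2021) give approximation algorithms for an unweighted sum of squared residuals. As Remark 1 shows, a small error of that kind in a correlation matrix can conceal a source that is well above the noise.

### 5.2 Origins of the construction

Bounded coefficients from submatrices of large determinant come from the maximal-volume principle of Goreinov and Tyrtyshnikov (2001). The quantity $\tau_j$ is the off-diagonal communality formula of Albert (1944) and Ihara and Kano (1986). The coefficients $a^k_{ji}$ are instrumental-variable coefficients, as in Hägglund (1982).

Two disjoint groups of variables also appear in the identifiability condition of Anderson and Rubin (1956). Using $q+2$ groups lets us dispense with any such condition. The repeated reduction of $d_i$ follows the rescaling idea of Kelner, Koehler, Meka, and Rohatgi (2024). The estimator under A2 is a median of means in a metric space; see Hsu and Sabato (2016).

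## 6. CONCLUSIONS AND OPEN PROBLEMS

When errors are uncorrelated, a quadratic number of selected variables decides whether $q$ sources suffice, up to the loss of accuracy in (1). This holds for any number of measured species and any ratio of source strength to noise.

The constant $K_q$ is very large. It does not enter the confidence statement in Result 2a, but it makes parts b and c statements about rates rather than usable sample sizes. We have not studied the rule numerically, and for short lists of species it keeps every variable.

Several questions remain open. We do not know the best order of $K_q$, and we do not claim that the factor $s^2$ in Result 2c is optimal among all procedures. We have no fast algorithm for the preliminary matrix $C$ under A2. Finally, the lower confidence bound remains valid when source compositions are nonnegative, but the extended model is not guaranteed to respect that restriction.

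## APPENDIX: PROOFS OF RESULTS

If $p\le h_q$, Result 1 is immediate. Indeed $\rho(\Omega,\hat\Sigma)\le2\delta$, so $D(\Omega_I,\hat\Sigma_I)\le\sqrt{|I|}(e^{2\delta}-1)$. In Lemmas 1–6 we therefore assume $p>h_q$.

We use two standard facts. First, $\Omega_{jj\cdot S}$ is the minimum of $x^t\Omega x$ over vectors supported on $S\cup\{j\}$ with $x_j=1$. Second,

$$x^t\Omega x=z^t\Omega_Bz+\sum_{j,l\notin B}x_jx_l\,\Omega_{jl\cdot B},\qquad z=x_B+\sum_{j\notin B}x_j\beta_j(\Omega).\tag{A.1}$$

*Lemma 1.* Result 1a holds.

*Proof.* Always $|S_i|\le2q$. The sets returned at Steps 1, 2 and 4 have at most $(q+1)(2q+1)$, $3q+2$ and $2q^2+6q+1$ elements, respectively.

Step 4 is reached only when $C_{jj\cdot B}\le4rd_j$ for all $j\notin B$, so each update at least halves some $d_j$. Since $\lambda\le d_j/C_{jj}\le1$, there are at most $p\log_2(1/\lambda)$ updates.

In Step 1, $\lambda^q\le\pi(B)\le\lambda^{-q}$, so there are at most $2q\log_2(1/\lambda)$ exchanges. The entries of $G$ are at most $\lambda^{-1/2}$ in absolute value. Scores in Step 2 therefore start at 1 and never exceed $\max\{1,1/(\lambda\delta)\}^{r}$. For fixed $q$, finding an exchange or a move, and carrying out Steps 3 and 4, each take $O(p^2)$ operations. Multiplying these counts gives the bound. ∎

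In Lemmas 2–6 assume $\delta\le1/K_q$, and put $\varepsilon=2\delta$, so that $t=3r^2\varepsilon$. The set $B$ is that of the last pass, and $C_{jj\cdot B}=1$ for $j\in O$. We often use $4q\le r^2$.

*Lemma 2.* Let $B\subset I$ and $\rho(\Omega_I,C_I)\le\delta$. Then the partial covariance matrices on $I\setminus B$ are within $\rho$-distance $\delta$. For $j,l\in I\setminus B$,

$$|\Omega_{jl\cdot B}-g_{jl}|\le\varepsilon,\qquad \big|L^t\{\beta_j(\Omega)-\beta_j(C)\}\big|\le\varepsilon.$$

*Proof.* The first assertion follows by minimizing (A.1) over $x_B$.

For any two matrices with $\rho(\Omega,\Omega')\le\delta$,

$$|x^t(\Omega-\Omega')y|\le(e^\delta-1)(x^t\Omega'x)^{1/2}(y^t\Omega'y)^{1/2}.$$

Applied to the partial covariance matrices, this gives the first inequality.

For the second, let $\Delta=\beta_j(\Omega)-\beta_j(C)$. Let $x$ have $x_j=1$, $x_B=-\beta_j(C)$, and all other entries zero. Then $x^tCx=1$ and $\{(\Omega-C)x\}_B=\Omega_B\Delta$. Hence

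$$e^{-\delta}|L^t\Delta|^2\le\Delta^t\Omega_B\Delta\le(e^\delta-1)|L^t\Delta|.$$

Finally, $e^\delta(e^\delta-1)\le2\delta$. ∎

*Lemma 3.* Let $B\subset F$, and let $\hat\Sigma=VV^t+\Psi$ be a $\delta$-fit of $C_F$. There are vectors $u_l\in\mathbb R^q$, $l\in F$, such that for $j,l\in F\setminus B$,

$$\hat\Sigma_{jl\cdot B}=\langle u_j,u_l\rangle+\psi_j1_{\{j=l\}},\qquad L^t\beta_j(\hat\Sigma)=(\langle u_j,u_b\rangle)_{b\in B}.\tag{A.2}$$

Consequently,

$$|\langle u_j,u_l\rangle-g_{jl}|\le\varepsilon\qquad(j\in F\setminus B,\ l\in F\setminus\{j\}).\tag{A.3}$$

Any choice of $u_j\in\mathbb R^q$ and $\psi_j>0$ for $j\notin F$ defines an extension of $\hat\Sigma$ in $\mathcal F_q$ that satisfies (A.2) for all $j,l\in O$.

*Proof.* Let $v_j^t$ be the rows of $V$, and let $V_B$ consist of the rows in $B$. The matrix

$$R=\mathrm{Id}-V_B^t\hat\Sigma_B^{-1}V_B=(\mathrm{Id}+V_B^t\Psi_B^{-1}V_B)^{-1}$$

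is positive definite. For $j\notin B$ put $u_j=R^{1/2}v_j$. For $b\in B$ let $u_b^t$ be the corresponding row of $L^t\hat\Sigma_B^{-1}V_BR^{-1/2}$. Substitution gives (A.2), and Lemma 2 gives (A.3). For the extension, take $v_j=R^{-1/2}u_j$. ∎

*Lemma 4.* If $F$ is returned at Step 1 or Step 2, then $C_F$ has no $\delta$-fit with $q$ sources.

*Proof.* Suppose that a fit $\hat\Sigma=VV^t+\Psi$ exists.

At Step 1, we have $\psi_i\le\hat\Sigma_{ii\cdot S_i}\le e^\delta d_i$ for $i\in B\cup\{j\}$. The corresponding $q+1$ loading vectors satisfy a nontrivial relation $\sum x_iv_i=0$. Normalize it so that $\max_i x_i^2d_i=1$, with the maximum at $i_0$. Then

$$x^tCx\le e^\delta\sum x_i^2\psi_i\le e^{2\delta}r\le2r.$$

With $B'=(B\cup\{j\})\setminus\{i_0\}$, this gives $C_{i_0i_0\cdot B'}\le2rd_{i_0}$. Since $\pi(B')\le2\pi(B)$,

$$\frac{C_{jj\cdot B}}{d_j}=\frac{\pi(B\cup\{j\})}{\pi(B)}\le\frac{2\pi(B\cup\{j\})}{\pi(B')}=\frac{2C_{i_0i_0\cdot B'}}{d_{i_0}}\le4r.$$

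This contradicts the condition for stopping.

At Step 2, the final score is at least 1, so $G_{I_kJ_k}$ is invertible. No removal more than doubles the score, so by Cramer's rule the entries of the inverse are at most $2/t$ in absolute value. By (A.3), $G_{I_kJ_k}+E$ has rank at most $q$ for some $E$ with entries bounded by $\varepsilon$. But the absolute row sums of $G_{I_kJ_k}^{-1}E$ are at most $2r^2\varepsilon/t=2/3$. Hence $G_{I_kJ_k}+E$ is invertible of order $q+1$, a contradiction. ∎

From now on $F$ is returned at Step 4. Fix a $\delta$-fit of $C_F$ and the vectors $u_l$ of Lemma 3. Put $\gamma=35r^4\varepsilon$.

*Lemma 5.* There are vectors $w_j\in\mathbb R^q$, $j\notin F_0$, such that

(a) $|\langle w_j,u_l\rangle-g_{jl}|\le14r^3\varepsilon$ for $l\in F\setminus\{j\}$;

(b) $|\langle w_j,w_l\rangle-g_{jl}|\le\gamma$ for distinct $j,l\notin F_0$;

(c) $|w_j|^2\le\tau_j+\gamma$.

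In addition, $|u_j|^2\ge\tau_j-\gamma$ for $j\in T$.

*Proof.* Let $j\notin F_0$. Exchanging row $i\in I_k$ for $j$ multiplies the score by $|a^k_{ji}|$. Adding row $j$ and column $l$ multiplies it by $|g_{jl}-\sum_ia^k_{ji}g_{il}|/t$, and this residual is zero for $l\in J_k$. Therefore

$$|a^k_{ji}|\le2,\qquad\Big|g_{jl}-\sum_{i\in I_k}a^k_{ji}g_{il}\Big|\le2t\quad(l\notin I_k\cup\{j\}).\tag{A.4}$$

The array $G$ is symmetric on $O\times O$. For $k\ne k'$, (A.4) shows that

$$\sum_{i\in I_k}\sum_{i'\in I_{k'}}a^k_{ji}a^{k'}_{ji'}g_{ii'}$$

is within $4qt$ of both $\tau_j^k$ and $\tau_j^{k'}$. Thus, for every $k$,

$$|\tau_j^k-\tau_j|\le8qt\le6r^4\varepsilon.\tag{A.5}$$

Put $w_j^k=\sum_{i\in I_k}a^k_{ji}u_i$. By (A.3) and (A.4),

$$|\langle w_j^k,u_l\rangle-g_{jl}|\le2q\varepsilon+2t\le7r^2\varepsilon\qquad(l\in F\setminus(I_k\cup\{j\})).\tag{A.6}$$

Among the vectors $u_l$, $l\in F_0$, choose a basis of their span with the largest volume. It has at most $q$ elements. By Cramer's rule, each $u_l$ with $l\in F_0$ has coordinates of absolute value at most 1 in this basis. The $q+2$ groups are disjoint, so two of them, say $I_k$ and $I_{k'}$, contain no basis index. Fix these and set $w_j=w_j^k$.

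By (A.6), the inner product of $w_j^k-w_j^{k'}$ with each basis vector is at most $14r^2\varepsilon$ in absolute value. Hence

$$|\langle w_j^k-w_j^{k'},u_l\rangle|\le14qr^2\varepsilon\qquad(l\in F_0).$$

For $l\in I_k$, combine this with (A.6) for $k'$ to obtain (a). For the other $l$, (a) follows directly from (A.6).

For $j,l\notin F_0$, expand $w_l$ and use (a):

$$\Big|\langle w_j,w_l\rangle-\sum_{i\in I_k}a^k_{li}g_{ij}\Big|\le28r^4\varepsilon.\tag{A.7}$$

If $j\ne l$, the sum is within $2t$ of $g_{jl}$, which proves (b). If $j=l$, it equals $\tau_j^k$, and (A.5) proves (c).

Finally let $j\in T$. By (A.3), $\langle u_j,w_j\rangle\ge\tau_j^k-2q\varepsilon$. With (A.7) and (A.5),

$$|u_j|^2\ge2\langle u_j,w_j\rangle-|w_j|^2\ge\tau_j^k-4q\varepsilon-28r^4\varepsilon\ge\tau_j-\gamma.\qquad∎$$

For $j\notin F$ we now define

$$u_j=w_j,\qquad\psi_j=1-|w_j|^2.$$

Let $\hat G$ be the matrix on $O$ with entries $\langle u_j,u_l\rangle+\psi_j1_{\{j=l\}}$.

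*Lemma 6.* There is a set $N\subset F\setminus B$ with $|N|\le q$ such that $\psi_j\ge1/(10r^2)$ for all $j\in O\setminus N$. If $y\in\mathbb R^O$ has at most $s\ge1$ nonzero entries and $y^t\hat Gy\le1$, then

$$\|y\|_1\le13r^{5/2}\sqrt s.$$

*Proof.* Let $y$ be supported on at most $q+1$ elements of $F\setminus B$. Because the check in Step 4 found no pair, $\sum y_jy_lg_{jl}\ge\|y\|_\infty^2/(8r)$. Lemma 2 then gives

$$y^t\hat Gy\ge\|y\|_\infty^2/(9r).\tag{A.8}$$

Let $N=\{j\in F\setminus B:\psi_j<1/(9r^2)\}$. If $N$ contained $q+1$ elements, a linear relation among their vectors $u_j$ would violate (A.8). So $|N|\le q$, and some $l\in T$ lies outside $N$.

For $j\notin F$ we have $\tau_j\le\tau_l$, so Lemma 5 gives $|w_j|^2\le|u_l|^2+2\gamma$. Also $|u_l|^2+\psi_l\le1+\varepsilon$. Hence

$$\psi_j\ge\psi_l-3\gamma\ge\frac1{9r^2}-210r^4\delta\ge\frac1{10r^2}.$$

In particular $\hat G$ is positive definite.

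Now take $y$ as in the second assertion, and split it into its part $y'$ on $N$ and the remainder $y''$. Since $\sum\psi_jy_j^2\le1$, we have $\|y''\|_1\le r\sqrt{10s}$. The diagonal entries of $\hat G$ are at most $1+\varepsilon$, so the triangle inequality gives

$$(y'^t\hat Gy')^{1/2}\le1+\sqrt{1+\varepsilon}\,\|y''\|_1\le4.2\,r\sqrt s.$$

By (A.8), $\|y'\|_1\le12.6\,q\,r^{3/2}\sqrt s$. Adding the two bounds finishes the proof. ∎

*Proof of Result 1.* Part a is Lemma 1, and part b is the case $\Omega=C$ of part c. By Lemma 4 we may assume that the rule stopped at Step 4. By Lemmas 3 and 6, the quantities defined above give an extension $\hat\Sigma\in\mathcal F_q$ with partial covariance matrix $\hat G$. This extension does not depend on $\Omega$.

Put $\zeta=72r^4\delta\ge\gamma+\varepsilon$ and $\Delta_j=\beta_j(\Omega)-\beta_j(\hat\Sigma)$. Compare $\hat\Sigma$ with $C$ by Lemmas 2, 3 and 5. Compare $\Omega$ with $C$ by Lemma 2 on the sets $B\cup\{j,l\}$. For all $j,l\in O$ this gives

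$$|\Omega_{jl\cdot B}-\hat G_{jl}|\le\zeta,\qquad|L^t\Delta_j|\le\zeta,\qquad\rho(\Omega_B,\hat\Sigma_B)\le2\delta.$$

Fix $I$ with $|I|=s\ge1$. Let $x$ be supported on $I\cup B$ with $x^t\hat\Sigma x=1$. Write $y=x_O$ and $z=x_B+\sum_jy_j\beta_j(\hat\Sigma)$. By (A.1), $z^t\hat\Sigma_Bz+y^t\hat Gy=1$ and

$$x^t(\Omega-\hat\Sigma)x=z^t(\Omega_B-\hat\Sigma_B)z+2\sum_jy_j\,z^t\Omega_B\Delta_j+y^tEy,\tag{A.9}$$

where

$$E_{jl}=\Delta_j^t\Omega_B\Delta_l+\Omega_{jl\cdot B}-\hat G_{jl},\qquad |E_{jl}|\le e^\delta\zeta^2+\zeta\le1.1\zeta.$$

The three terms of (A.9) are bounded in absolute value by $\zeta$, $3\zeta\|y\|_1$ and $1.1\zeta\|y\|_1^2$. Lemma 6 yields

$$|x^t(\Omega-\hat\Sigma)x|\le1.4\,\zeta\cdot169\,r^5s\le\nu,\qquad\nu=20000\,r^9s\delta.\tag{A.10}$$

It remains to pass to the sum of squares. Give $\mathbb R^{I\cup B}$ the inner product defined by $\hat\Sigma$. The subspace on which $z=0$ and $y$ vanishes on $N$ has codimension at most $2q$. On this subspace the form (A.9) is $y^tEy$, and $x^t\hat\Sigma x\ge|y|^2/(10r^2)$. The restricted form therefore has Hilbert–Schmidt norm at most $11r^2\zeta s\le\nu$.

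Extend an orthonormal basis of the subspace to the whole space. This adds at most $2q$ rows and $2q$ columns to the matrix of the form, each of length at most $\nu$ by (A.10). Thus

$$D(\Omega_I,\hat\Sigma_I)\le D(\Omega_{I\cup B},\hat\Sigma_{I\cup B})\le\sqrt{4q+1}\,\nu\le K_qs\delta.\qquad∎$$

*Lemma 7.* Under A1 or A2 with $\xi\le1/2$, the probability that $\rho(C_I,\Sigma_I)\le\eta$ for all $|I|\le h$ is at least $1-\alpha$.

*Proof.* It suffices to treat the at most $p^h$ sets of size $\min(h,p)$.

Under A1 we use Theorem II.13 of Davidson and Szarek (2001). For $k\le n-1$, all singular values of an $(n-1)\times k$ standard normal matrix lie within $\sqrt k+u$ of $\sqrt{n-1}$, except with probability at most $2e^{-u^2/2}$. Take $u^2=2\log(2p^h/\alpha)$. A union bound gives $\rho(C_I,\Sigma_I)\le-2\log(1-\xi)\le4\xi$ for all $I$, with probability at least $1-\alpha$.

Under A2, every standardized linear combination of $Y_1$ has fourth moment at most $(\kappa+3)/2\le2\kappa$. Hence

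$$E\,D(W_I^{(k)},\Sigma_I)^2\le2\kappa h^2/m=\xi^2/4.$$

Each block therefore has $D\le\xi$, and so $\rho\le2\xi$, with probability at least $3/4$. By Hoeffding's inequality and a union bound, this holds for a strict majority of the blocks for every $I$, except with probability at most $p^he^{-b/8}\le\alpha$.

On that event $\Sigma$ has the property required of $C$, so a matrix with that property is chosen. For each $I$ the two majorities share a block, and the triangle inequality gives $\rho(C_I,\Sigma_I)\le4\xi$. ∎

*Proof of Result 2.* Work on the event of Lemma 7. A $\theta$-fit of $\Sigma_F$ is a $(\theta+\eta)$-fit of $C_F$, which proves part a. Part b is Result 1c with $\Omega=\Sigma$.

For part c, note that $\eta^2\le112\log(2p^h/\alpha)/(n-1)$. The condition on $n$ thus gives $K_Qs\eta\le1/(2\sqrt{n_0})$. Suppose $\hat q\le q$, and let $I$ be the variables used by the test. Part b supplies a matrix $\hat\Sigma\in\mathcal F_q$ with $D=D(\Sigma_I,\hat\Sigma_I)\le1/(2\sqrt{n_0})$.

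Let $e_i$ be the eigenvalues of $\hat\Sigma_I^{-1}\Sigma_I-\mathrm{Id}$, so that $|e_i|\le1/2$. The Kullback–Leibler divergence between the two normal laws with mean $\mu_I$ is

$$\tfrac12\sum_i\{e_i-\log(1+e_i)\}\le D^2/2.$$

By Pinsker's inequality, samples of size $n_0$ from these laws are within total variation distance $\sqrt{n_0}\,D/2\le1/4$. The test requires a distance of at least $1/3$, a contradiction. ∎

The last lemma is a form of the bound of Guttman (1954).

*Lemma 8.* Let $\Sigma$ be positive definite, with all diagonal entries equal to $\sigma$ and with $(q+1)$th largest eigenvalue $\ell$. Then $\rho(\Sigma,\Sigma')\ge\frac12\log(\ell/\sigma)$ for every $\Sigma'\in\mathcal F_q$.

*Proof.* Write $\Sigma'=VV^t+\Psi$ and $\rho=\rho(\Sigma,\Sigma')$. Each $\psi_i$ is at most $e^\rho\sigma$. Some unit vector $x$ in the span of the first $q+1$ eigenvectors of $\Sigma$ has $V^tx=0$. Then $\ell\le x^t\Sigma x\le e^\rho x^t\Psi x\le e^{2\rho}\sigma$. ∎

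*Proof of Result 3.*

(a) Let $a=\lfloor(q+1)/2\rfloor$ and $m=q+2-a$, so that $p=(a+1)m$ and $m\ge2$. Put

$$\Phi=\begin{pmatrix}a-\frac12&\mathbf 1^t\\ \mathbf 1&\mathrm{Id}_a\end{pmatrix},$$

with indices $0,\dots,a$. Its determinant is $-1/2$, and all its proper principal submatrices are positive definite. Divide the variables into $a+1$ groups of size $m$. Give distinct variables in groups $k$ and $l$ covariance $\Phi_{kl}$, and give each variable variance $q+3$.

Fix a group $k$. Represent the variables of each other group $l$ by one vector $f_l\in\mathbb R^a$, where these vectors form a basis with inner products given by $\Phi$. Choose $y$ with $\langle y,f_l\rangle=\Phi_{kl}$ for $l\ne k$. The Schur complement formula gives $|y|^2=\Phi_{kk}+c$, where $c=1/2$ if $k=0$ and $c=1$ otherwise.

Represent $m'\le m$ variables of group $k$ by the vectors $(y,z_i)$. Here the $z_i$ are the vertices of a centered regular simplex in $\mathbb R^{m'-1}$, with mutual inner products $-c$ and $|z_i|^2=c(m'-1)$. All covariances between distinct variables are reproduced in dimension $a+m'-1$, and all squared lengths are less than $q+3$. Taking $m'=m$ shows that $\Sigma$ is positive definite. Taking $m'=m-1$ shows that deleting any variable leaves a matrix in $\mathcal F_q$.

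Now let $\Gamma$ be any positive semidefinite matrix with the same off-diagonal entries as $\Sigma$. For $i$ in group $k$, put $e_i=\Gamma_{ii}-\Phi_{kk}$. If every group contained an index with $e_i\le0$, those indices would give a principal submatrix of $\Gamma$ that is $\preceq\Phi$. This is impossible, so some group $k$ has all $e_i>0$.

Form the submatrix of $\Gamma$ whose rows are group $k$ and one variable from each other group, and whose columns are group $k$ and a different variable from each other group. The block for the other groups is an invertible principal submatrix of $\Phi$. Its Schur complement is $\operatorname{diag}(e_i)-c\mathbf 1\mathbf 1^t$, which has rank at least $m-1$. So $\Gamma$ has rank at least $a+m-1=q+1$.

Every matrix in the closure of $\mathcal F_q$ is diagonal plus positive semidefinite of rank at most $q$, because both summands stay bounded along a convergent sequence. Hence $\Sigma$ is not in the closure.

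(b) Let $\phi=\delta/h_q$, and let $\Sigma$ be block diagonal with $q+1$ blocks $\mathrm{Id}_m+\phi\mathbf 1\mathbf 1^t$. The identity is a $\delta$-fit on any set of at most $h_q$ variables. Since $m\ge2$ and $m\phi\le1$, Lemma 8 gives

$$\rho(\Sigma,\Sigma')\ge\frac12\log\frac{1+m\phi}{1+\phi}\ge\frac12\log\Big(1+\frac{m\phi}3\Big)\ge\frac{m\phi}8.$$

Therefore $D(\Sigma,\Sigma')\ge1-e^{-m\phi/8}\ge m\phi/9$.

(c) Take zero means, unit variances, and $q+M$ disjoint pairs of variables. Let $\Sigma_0\in\mathcal F_q$ have correlation $1/2$ within each of the first $q$ pairs and no other correlations. For $k=1,\dots,M$, let $\Sigma_k$ also have correlation $\omega$ within pair $q+k$.

Let $I$ be the $2q+2$ correlated variables of $\Sigma_k$. By Lemma 8, $(\Sigma_k)_I$ is at $\rho$-distance at least $\frac12\log(1+\omega)$ from $\mathcal F_q$. Reject when the sample covariance matrix on $I$ is at distance less than $\frac14\log(1+\omega)$ from $(\Sigma_k)_I$. By the singular value bound in Lemma 7, $O\{(q+1)/\omega^2\}$ observations make both error probabilities at most $1/3$.

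Let $\Lambda_k$ be the likelihood ratio of $\Sigma_k$ to $\Sigma_0$ for $n$ observations. Under $\Sigma_0$ these ratios are independent with mean 1, and

$$E\Lambda_k^2=(1-\omega^2)^{-n}\le e^{2n\omega^2}\le\sqrt M.$$

Their average therefore has variance at most $M^{-1/2}$. By the Cauchy–Schwarz inequality, the average power of a level $\alpha$ test over the $M$ populations is at most $\alpha+M^{-1/4}$. ∎

## REFERENCES

Albert, A. A. (1944), "The Matrices of Factor Analysis," *Proceedings of the National Academy of Sciences,* 30, 90-95.

Anderson, T. W., and Rubin, H. (1956), "Statistical Inference in Factor Analysis," *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability,* 5, 111-150.

Davidson, K. R., and Szarek, S. J. (2001), "Local Operator Theory, Random Matrices and Banach Spaces," in *Handbook of the Geometry of Banach Spaces* (Vol. 1), Amsterdam: North-Holland, 317-366.

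Draisma, J. (2010), "Finiteness for the k-Factor Model and Chirality Varieties," *Advances in Mathematics,* 223, 243-256.

Drton, M. (2009), "Likelihood Ratio Tests and Singularities," *Annals of Statistics,* 37, 979-1012.

Drton, M., Sturmfels, B., and Sullivant, S. (2007), "Algebraic Factor Analysis: Tetrads, Pentads and Beyond," *Probability Theory and Related Fields,* 138, 463-493.

Drton, M., and Xiao, H. (2010), "Finiteness of Small Factor Analysis Models," *Annals of the Institute of Statistical Mathematics,* 62, 775-783.

Farnè, M. (2026), "Structural Latent Dimension Under Declared Links: Margins, Tangent Cones and Detection Limits," arXiv:2611.19322.

Goreinov, S. A., and Tyrtyshnikov, E. E. (2001), "The Maximal-Volume Concept in Approximation by Low-Rank Matrices," *Contemporary Mathematics,* 280, 47-51.

Guttman, L. (1954), "Some Necessary Conditions for Common-Factor Analysis," *Psychometrika,* 19, 149-161.

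Hägglund, G. (1982), "Factor Analysis by Instrumental Variables Methods," *Psychometrika,* 47, 209-222.

Hsu, D., and Sabato, S. (2016), "Loss Minimization and Parameter Estimation with Heavy Tails," *Journal of Machine Learning Research,* 17(18), 1-40.

Ihara, M., and Kano, Y. (1986), "A New Estimator of the Uniqueness in Factor Analysis," *Psychometrika,* 51, 563-566.

Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. (2024), "Lasso with Latents: Efficient Estimation, Covariate Rescaling, and Computational-Statistical Gaps," *Proceedings of the 37th Conference on Learning Theory.*

Luo, W., and Li, B. (2016), "Combining Eigenvalues and Variation of Eigenvectors for Order Determination," *Biometrika,* 103, 875-887.

Musco, C., Musco, C., and Woodruff, D. P. (2021), "Simple Heuristics Yield Provable Algorithms for Masked Low-Rank Approximation," *Innovations in Theoretical Computer Science,* arXiv:1904.09841.

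Nguyen, H. D., and Hirose, K. (2026), "Consistency of the Bayesian Information Criterion for Model Selection in Exploratory Factor Analysis," arXiv:2604.07998.

Park, E. S., Henry, R. C., and Spiegelman, C. H. (1999), "Determining the Number of Major Pollution Sources in Multivariate Air Quality Receptor Models," NRCSE Technical Report Series, No. 034.

Tarski, A. (1951), *A Decision Method for Elementary Algebra and Geometry* (2nd ed.), Berkeley: University of California Press.

Thompson, A. C. (1963), "On Certain Contraction Mappings in a Partially Ordered Vector Space," *Proceedings of the American Mathematical Society,* 14, 438-443.

Tunçel, L., Vavasis, S. A., and Xu, J. (2023), "Computational Complexity of Decomposing a Symmetric Matrix as a Sum of Positive Semidefinite and Diagonal Matrices," arXiv:2209.05678.
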